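# Polynomial-time robust estimation of anisotropic Gaussians by compressive ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the mean and covariance of a Gaussian from $n$ observations, a fraction $\varepsilon$ of which have been replaced by an adversary. The minimax rate depends on the effective rank $r$ of the covariance rather than on the dimension, but no efficient estimator is known to attain it. First we give a general bound for ensembles of estimators trained on independent random compressions of the data. With a suitable combination rule, the ensemble is as accurate in the original space as one member is in the compressed space, up to a constant. We then construct a polynomial-time ensemble whose relative error in operator norm is, up to logarithmic factors,
$$\sqrt{r/n}+\varepsilon+\Delta,\qquad \Delta=\min\{1,\ \varepsilon^{1/2}(r^2/n)^{1/4}\}.$$
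For the mean, with unknown covariance, $\Delta$ is replaced by $\sqrt{\varepsilon\Delta}$. The dimension does not enter, even logarithmically. The first two terms are statistically necessary, and we match the third with a lower bound against low-degree polynomial tests. One ingredient is a spectral filter that works with a subquadratic number of observations, which may be useful elsewhere.

## 1 Introduction

Robust statistics seeks estimators that stay accurate when part of the sample has been tampered with. For a Gaussian $N(\mu,\Sigma)$ on $\mathbb R^d$, Chen et al. (2018) showed that the minimax error under Huber contamination is of order $\sqrt{d/n}+\varepsilon$. This holds for the mean in Euclidean norm and for the covariance in operator norm. Diakonikolas et al. (2019) and Lai et al. (2016) gave the first efficient estimators with a comparable dependence on $\varepsilon$.

High-dimensional data are seldom isotropic, and their complexity is better described by the effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) obtained robust covariance estimators with guarantees in terms of $r$. For Gaussians, Minasyan and Zhivotovskiy (2023) attained the optimal rate $\sqrt{r/n}+\varepsilon$ for both parameters, and left efficient computation open. This leads to our question: which dimension-free rates can be attained in polynomial time? Existing algorithms fall short of an answer in two ways.

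Firstly, those which are dimension-free have a weak dependence on $\varepsilon$. For the mean, Dalalyan and Minasyan (2022) obtain $\sqrt{r/n}+\varepsilon\sqrt{\log(1/\varepsilon)}$ when $\Sigma$ is known, but only $\sqrt{r/n}+\sqrt\varepsilon$ when it is arbitrary and unknown. For the covariance, the convex estimator of Minsker and Wang (2024) tolerates a fraction of outliers of order $1/r$.

Secondly, those with a good dependence on $\varepsilon$ pay for the ambient dimension. Diakonikolas et al. (2019) and Cheng et al. (2019) reach error $\varepsilon\log(1/\varepsilon)$ from about $d^2/\varepsilon^2$ observations. Statistical query lower bounds suggest that the quadratic dependence is necessary for constant $\varepsilon$ (Diakonikolas et al., 2017). The closest work to ours is that of Diakonikolas et al. (2025), who showed that fewer observations suffice when $\varepsilon$ is small. For constant error, their sum-of-squares algorithm replaces $d^2$ by roughly $\varepsilon^2d^{2+\gamma}$, for any fixed $\gamma>0$, with a running time whose exponent grows as $\gamma\to0$. These works measure error relative to $\Sigma$ in every direction, which forces $n\ge d$. The recent algorithms of Hopkins and Tiegel (2026), for distributions with bounded moments, also have dimension-dependent guarantees.

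Our approach comes from supervised learning. Reeve and Kabán (2021) analysed ensembles of low-dimensional predictors, each fitted to a different random compression of the same sample. They obtained dimension-free bounds, and used Jensen's inequality to show that the failure probabilities of the dependent members do not add up. We carry this scheme over to robust estimation. In their setting each compression incurs an approximation error which remains in the bound for the ensemble. In ours, the combination rule can be chosen so that this error averages to zero.

### 1.1 Overview of contributions

Our main results are as follows.

- We bound the error of a compressive ensemble of mean and covariance estimators by the error of a single member (Theorem 1). The bound needs no distributional assumption and treats the members as black boxes.
- We give a polynomial-time estimator with the rates stated in the abstract (Theorem 2). It requires no knowledge of $\Sigma$ or $r$. To our knowledge, it is the first efficient estimator with error nearly linear in $\varepsilon$ from a sample whose size depends only on $r$ and $\varepsilon$.
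- For the members we construct a spectral filter for samples of subquadratic size (Proposition 7). Even when $r=d$, it replaces the factor $d^\gamma$ above by logarithms, and its running time is a fixed polynomial.
- We prove a matching lower bound for low-degree polynomial tests, for the mean and the covariance together (Theorem 5). This is evidence of computational hardness, and is not a lower bound for all efficient algorithms.

## 2 Problem setting

Let $X_1,\dots,X_n$ be independent with law $N(\mu,\Sigma)$ on $\mathbb R^d$, where $\Sigma\neq0$. We observe an *$\varepsilon$-corrupted copy* $\mathcal D=(X_1',\dots,X_n')$, meaning that $X_i'\ne X_i$ for at most $\varepsilon n$ indices. The adversary may inspect the whole sample, but not the internal randomness of the estimator. We shall assume that $n$ exceeds an absolute constant and is a multiple of four, and that $1/n\le\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Running times count arithmetic operations and Gaussian draws.

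We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $L:=\log n$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to absolute constants. An event holds *with high probability* if it fails with probability $O(n^{-20})$. In each use, the exponent can be increased by changing constants.

We shall often use the following consequence of Chevet's inequality and Gaussian concentration. If $G$ is a standard Gaussian matrix with $q$ rows and $B$ is fixed, then
$$\mathbb P\big(\|GB\|>\|B\|_F+(\sqrt q+x)\|B\|\big)\le e^{-x^2/2}.\tag{1}$$

### 2.1 Estimation from compressive sketches

Fix $k\ge2$. A *sketch* is a $k\times d$ matrix $A$ with independent $N(0,1/k)$ entries, and we put $A\mathcal D:=(AX_i')_{i\le n}$. A *base estimator* is a possibly randomised map from samples in $\mathbb R^k$ to pairs $(\hat\nu,\hat\Gamma)$, consisting of a vector and a symmetric matrix. For a $k\times k$ matrix $H$ let $H^\circ:=H-(\operatorname{tr}H/k)I$. Put $c_k:=1+1/k-2/k^2\ge1$.

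> **Algorithm 1: Compressive ensemble estimator.**
> *Input:* a sample $\mathcal D$, integers $k$ and $m$, and a base estimator.
>
> 1. For $j=1,\dots,m$, independently draw a sketch $A_j$ and apply the base estimator to $A_j\mathcal D$, obtaining $(\hat\nu_j,\hat\Gamma_j)$.
> 2. Return
> $$\hat\mu\in\arg\min_{x\in\mathbb R^d}\sum_j\|A_jx-\hat\nu_j\|^2,\qquad \hat\Sigma:=\frac1{c_km}\sum_jA_j^\top\hat\Gamma_j^\circ A_j.$$

## 3 General framework and main upper bound

In this section $\mathcal D$ may have any distribution, and $\mu,\Sigma$ are arbitrary fixed targets with $\Sigma\succeq0$.

### 3.1 The risk of a single member

Let $(\hat\nu,\hat\Gamma)$ be the output of the base estimator on $A\mathcal D$, and define
$$e_1:=\|\hat\nu-A\mu\|,\qquad e_2:=\|\hat\Gamma-A\Sigma A^\top\|.$$
These are random through the sample, the sketch and the base estimator. We measure the size of a non-negative random variable $e$ at confidence level $\delta$ by
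$$\psi_\delta(e):=\inf_{a\ge0}\Big\{a+\big(\mathbb E(e-a)_+^2/\delta\big)^{1/2}\Big\}.$$

### 3.2 Main upper bound

**Theorem 1.** *Let $\delta,\zeta\in(0,1/2]$ and $m\ge Cd^4/(\delta\zeta^2)$. With probability at least $1-3\delta$, the output of Algorithm 1 satisfies*
$$\|\hat\mu-\mu\|\le2\psi_\delta(e_1),\qquad\|\hat\Sigma-\Sigma\|\le4\psi_\delta(e_2)+\zeta\|\Sigma\|.$$

The dimension affects only the number of members, so it costs computation but no data. A union bound over the members would bring $\log d$ back into the sample size, and the proof in Section 5 avoids one.

The role of the effective rank is explained by (1), which shows that $\|A\Sigma A^\top\|$ is typically $O(\|\Sigma\|+\operatorname{tr}\Sigma/k)$. Once $k$ is of order $r$, the compressed problem has the same scale as the original one.

## 4 Near-optimal polynomial-time rates for anisotropic Gaussians

For $x\ge1$ define $\Delta(x):=\min\{1,(\varepsilon x/\sqrt n)^{1/2}\}$ and
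$$\begin{aligned}\alpha(x)&:=C\varepsilon\log(1/\varepsilon)+L^C\Big(\sqrt{x/n}+\Delta(x)\Big),\\ \beta(x)&:=C\varepsilon\sqrt{\log(1/\varepsilon)}+L^C\Big(\sqrt{x/n}+\sqrt{\varepsilon\Delta(x)}\Big).\end{aligned}$$
The constant $C$ may change from one occurrence to the next.

### 4.1 A dimension-free upper bound

**Theorem 2 (Robust Gaussian upper bound).** *There is a randomised algorithm, running in time polynomial in $n$ and $d$, with the following property. Suppose that $r=\operatorname{tr}\Sigma/\|\Sigma\|\le n$. Given only $\varepsilon$ and $\mathcal D$, it returns $\hat\mu,\hat\Sigma$ such that, with probability at least $1-1/n$,*
$$\|\hat\Sigma-\Sigma\|\le\|\Sigma\|\,\alpha(r),\qquad\|\hat\mu-\mu\|\le\|\Sigma\|^{1/2}\beta(r).$$

Both bounds equal the minimax rate $\sqrt{r/n}+\varepsilon$, up to logarithms, when $\varepsilon\le1/\sqrt n$ or $\varepsilon\ge r/\sqrt n$. In the first case, $\sqrt n$ outliers are tolerated at only logarithmic cost, whatever the effective rank. In the second, $\tilde O(r^2/\varepsilon^2)$ observations give relative errors $O(\varepsilon\log(1/\varepsilon))$ and $O(\varepsilon\sqrt{\log(1/\varepsilon)})$.

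We deduce Theorem 2 from Theorem 1 and two further results, proved in Section 6 and Appendix A respectively.

**Proposition 3 (Base estimator).** *Let $L\le k\le n$. There is a polynomial-time algorithm which, given an $\varepsilon$-corrupted copy of $z_1,\dots,z_n\in\mathbb R^k$, returns $(\hat\nu,\hat\Gamma)$ with the following properties.*

1. *We always have $I\preceq\hat\Gamma\preceq2I$, and each coordinate of $\hat\nu$ lies within the range of that coordinate over $z_1,\dots,z_n$.*
2. *If the $z_i$ are independent with law $N(\nu,\Gamma)$, where $I\preceq\Gamma\preceq2I$, then with high probability $\|\hat\Gamma-\Gamma\|\le\alpha(k)$ and $\|\hat\nu-\nu\|\le\beta(k)$.*

**Lemma 4 (Pilot estimates).** *If $r\le n$, one can compute from $\mathcal D$, in polynomial time, integer powers of two $\hat s$ and $\hat t$ such that $\hat s\asymp\|\Sigma\|$ and $\hat t\asymp\operatorname{tr}\Sigma$ with high probability.*

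*Proof of Theorem 2.* Take $k:=\min\{n,\lceil\hat t/\hat s+L\rceil\}$ and $s:=C_1\hat s$, with $C_1$ a large constant. On the event of Lemma 4, the pair $(s,k)$ belongs to a deterministic set of $O(1)$ pairs. Each of them has $s\asymp\|\Sigma\|$, $k\ge L$ and $r\lesssim k\lesssim r+L$. By a union bound, it suffices to treat one fixed pair with failure probability $O(n^{-2})$.

The member with sketch $A$ draws independent $g_i\sim N(0,I_k)$ and applies Proposition 3 to the points $s^{-1/2}AX_i'+g_i$. It reports $\sqrt s\,\hat\nu$ and $s(\hat\Gamma-I)$. Given $A$, its input is an $\varepsilon$-corrupted copy of independent Gaussian vectors $z_i=s^{-1/2}AX_i+g_i$, with parameters
$$\nu=s^{-1/2}A\mu,\qquad\Gamma=I+A\Sigma A^\top/s.$$
By (1), if $C_1$ is large enough then $\Gamma\preceq2I$ with high probability. Hence $e_1\le\sqrt s\,\beta(k)$ and $e_2\le s\,\alpha(k)$ outside an event $F$ of probability $O(n^{-20})$.

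By part 1 of Proposition 3, we always have
$$e_1^2\le s\sum_i\|z_i-\nu\|^2,\qquad e_2\le s+\operatorname{tr}(A\Sigma A^\top).$$
So $e_1/\sqrt s$ and $e_2/s$ have $L_4$ norms of order at most $n$. Take $\delta=n^{-2}$. By Cauchy–Schwarz, each of these two variables $e$ satisfies $\delta^{-1/2}\|e\mathbf 1_F\|_{L_2}\lesssim n\cdot n\cdot n^{-5}$. It follows that
$$\psi_\delta(e_1)\lesssim\sqrt s\,\beta(k),\qquad\psi_\delta(e_2)\lesssim s\,\alpha(k).$$
Now apply Theorem 1 with $\zeta=1/n$ and $m=\lceil Cd^4n^4\rceil$, and use $k\lesssim rL$. ∎

### 4.2 A matching low-degree lower bound

The terms $\sqrt{r/n}$ and $\varepsilon$ are necessary for every estimator (Chen et al., 2018). When $\varepsilon<n^{-1/2}$, both $\Delta(r)$ and $\sqrt{\varepsilon\Delta(r)}$ are at most $\sqrt{r/n}$. The next result covers the remaining range.

**Theorem 5 (Low-degree lower bound).** *Let $r\ge2$ and $D\ge4$ be integers, and let $n^{-1/2}\le\varepsilon\le1/4$. There are distributions $Q_v=(1-\varepsilon)N(\mu_v,\Sigma_v)+\varepsilon O_v$ on $\mathbb R^r$, indexed by unit vectors $v$, with*
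$$\|\Sigma_v\|=1,\qquad\|\Sigma_v-I\|\ge c\,\Delta(r)/D^2,\qquad\|\mu_v\|\ge c\sqrt{\varepsilon\Delta(r)}/D,$$
*and with the following property. Let $P=N(0,I_r)^{\otimes n}$, and let $Q$ be the average of $Q_v^{\otimes n}$ over uniform $v$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$|\mathbb E_Qf-\mathbb E_Pf|\le D^{-1}\sqrt{\operatorname{Var}_Pf}.$$

A sample from $Q_v$ is a $2\varepsilon$-corrupted Gaussian sample, except with probability $e^{-\varepsilon n/3}$. All the Gaussians involved have effective rank at most $r$. An estimator with error below half of either separation would therefore distinguish $P$ from $Q$. Theorem 5 shows that polynomials of polylogarithmic degree cannot separate them, which is a standard form of evidence against efficient algorithms (Kunisky et al., 2019).

In this sense Theorem 2 is optimal up to logarithmic factors throughout its range. For example, when $r=\sqrt n$ and $\varepsilon=n^{-1/4}$, the minimax rate is $n^{-1/4}$. Our upper and lower bounds meet at $n^{-1/8}$ for the covariance and at $n^{-3/16}$ for the mean. Theorem 5 is proved in Section 7.

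## 5 Proof of the general upper bound

We begin with a variant of the ensemble tail bound of Reeve and Kabán (2021), in which a truncated square takes the place of the exponential.

**Lemma 6.** *Let $e^{(1)},\dots,e^{(m)}$ be arbitrarily dependent copies of a non-negative random variable $e$. With probability at least $1-\delta$, their root mean square is at most $\psi_\delta(e)$.*

*Proof.* For each $a\ge0$, the root mean square is at most $a+\big(m^{-1}\sum_j(e^{(j)}-a)_+^2\big)^{1/2}$. The average in brackets has expectation $\mathbb E(e-a)_+^2$. Apply Markov's inequality, and let $a$ run through a minimising sequence. ∎

*Proof of Theorem 1.* For a standard Gaussian vector $g$ we have $\mathbb E[(g^\top\Sigma g)gg^\top]=2\Sigma+(\operatorname{tr}\Sigma)I$. Expanding over the rows of $A$ gives
$$\mathbb E[A^\top A\Sigma A^\top A]=\Big(1+\frac1k\Big)\Sigma+\frac{\operatorname{tr}\Sigma}kI,\qquad\mathbb E[\operatorname{tr}(A\Sigma A^\top)A^\top A]=\frac2k\Sigma+(\operatorname{tr}\Sigma)I.$$
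Identities of this kind are familiar in compressive learning (Marzetta et al., 2011; Kabán, 2014). Together they yield $\mathbb E[A^\top(A\Sigma A^\top)^\circ A]=c_k\Sigma$.

Consider the three random matrices
$$A^\top A,\qquad A^\top A\otimes A^\top A,\qquad A^\top(A\Sigma A^\top)^\circ A/\|\Sigma\|.$$
Their Frobenius norms are at most $\|A\|_F^2$, $\|A\|_F^4$ and $2\|A\|_F^4$, and $\mathbb E\|A\|_F^8\le105d^4$. By Chebyshev's inequality, with probability at least $1-\delta$ all three ensemble averages are within $\zeta$ of their means in Frobenius norm. For a unit vector $u$ we have $\mathbb E\|Au\|^4=1+2/k\le2$. So on this event, for all unit $u$,
$$\frac1m\sum_j\|A_ju\|^2\ge\frac12,\qquad\frac1m\sum_j\|A_ju\|^4\le3,\qquad\Big\|\frac1{c_km}\sum_jA_j^\top(A_j\Sigma A_j^\top)^\circ A_j-\Sigma\Big\|\le\zeta\|\Sigma\|.\tag{2}$$

By the first inequality in (2), the least squares solution satisfies
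$$\|\hat\mu-\mu\|^2\le\frac2m\sum_j\|\hat\nu_j-A_j\mu\|^2.$$
Next put $E_j:=\hat\Gamma_j-A_j\Sigma A_j^\top$, so that $\|E_j^\circ\|\le2\|E_j\|$. By Cauchy–Schwarz and the second inequality in (2), for all unit $u$,
$$\Big|\frac1m\sum_ju^\top A_j^\top E_j^\circ A_ju\Big|\le\frac2m\sum_j\|E_j\|\,\|A_ju\|^2\le2\sqrt3\,\Big(\frac1m\sum_j\|E_j\|^2\Big)^{1/2}.$$
Combine this with the third inequality in (2), and apply Lemma 6 to $e_1$ and to $e_2$. ∎

## 6 Construction of the base estimator

We now prove Proposition 3. To estimate the covariance, we first replace the sample by differences of consecutive points, divided by $\sqrt2$. Thus, in Sections 6.1 and 6.2, $z_1,\dots,z_N$ are independent with law $N(0,\Gamma)$, where $N=n/2$. We observe $z_1',\dots,z_N'$, which agree with them outside a set $B$ of at most $b:=\varepsilon n$ indices.

Since $L\le k\le n$ and $\Gamma\preceq2I$, the following bounds hold with high probability:
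$$\|z_i\|^2\le Ck,\qquad\langle z_i,z_j\rangle^2\le CkL\quad(i\ne j),\tag{3}$$
$$\Big\|\sum_{i\in R}z_iz_i^\top\Big\|\le C(k+|R|L)\quad\text{for all }R\subseteq[N],\tag{4}$$
$$\Big\|\frac1N\sum_iz_iz_i^\top-\Gamma\Big\|\le C\sqrt{k/n}.\tag{5}$$
Here (3) and (5) are standard (Vershynin, 2018), and (4) follows from (1) and a union bound over $R$.

### 6.1 A spectral filter for subquadratic samples

**Proposition 7.** *There is a polynomial-time algorithm returning $\hat\Gamma$ such that, with high probability,*
$$\|\hat\Gamma-\Gamma\|\le L^C\Big(\sqrt{k/n}+\sqrt\varepsilon\,(1+k^2/n)^{1/4}\Big).$$

We need to certify that no small set of retained points carries a large second moment. Following Diakonikolas et al. (2025), we expand a trace and bound the terms with distinct indices spectrally. Two further ideas let us stop at the fourth power. We separate the terms $Y_i^2$ from the square of a sum before taking any trace. We also centre each point by a random partner, so that the test does not involve $\Gamma$.

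Given symmetric $k\times k$ matrices $(Y_i)$, define their *cycle matrix* $W$, indexed by ordered pairs, by
$$W_{(i,h),(j,l)}:=\operatorname{tr}(Y_iY_jY_hY_l)\,\mathbf 1\{i,j,h,l\text{ are distinct}\}.$$
It is symmetric, and its norm does not change if some of the $Y_i$ change sign.

**Lemma 8 (Certificate).** *Let $u_1,v_1,\dots,u_q,v_q\in\mathbb R^k$, with $q\le n$. Suppose that these $2q$ vectors satisfy the bounds in (3) and that their Gram matrix has norm $O(n)$. Let $W$ be the cycle matrix of $Y_i:=u_iu_i^\top-v_iv_i^\top$. Then*
$$\Big\|\sum_iY_i\Big\|\lesssim\sqrt{kn}+\sqrt q\,\big(\|W\|+nk^2L^2\big)^{1/4}.$$

*Proof.* Let $Z=[u_1,v_1,\dots,u_q,v_q]$ and $J=\operatorname{diag}(1,-1,\dots,1,-1)$. Write $Z^\top Z=G_0+H$, where $G_0$ consists of the $2\times2$ diagonal blocks. Then $\|G_0\|\lesssim k$ and $\|H\|\lesssim n$, and every entry of $H$ has square $O(kL)$. With $K:=JHJ$ we have
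$$\Big(\sum_iY_i\Big)^2=\sum_iY_i^2+ZKZ^\top.\tag{6}$$
Since $Y_i^2\preceq2\|u_i\|^2u_iu_i^\top+2\|v_i\|^2v_iv_i^\top$, the first term in (6) has norm $O(kn)$. For the second,
$$\|ZKZ^\top\|_F^2=\operatorname{tr}\big(K(G_0+H)K(G_0+H)\big)=\operatorname{tr}\big((JH)^4\big)+\operatorname{tr}\big(KG_0K(2H+G_0)\big).$$
The last trace is at most $\|K\|_F^2\,\|G_0\|\,\|2H+G_0\|\lesssim q^2k^2nL$.

The term $\operatorname{tr}((JH)^4)$ is the sum of $\operatorname{tr}(Y_iY_jY_hY_l)$ over quadruples in which cyclically adjacent indices differ. The quadruples of distinct indices contribute $\mathbf 1^\top W\mathbf 1\le q^2\|W\|$. There are at most $2q^3$ others, each with $i=h$ or $j=l$. Each of their traces is a signed sum of sixteen products of four entries of $H$, so together they contribute $O(q^3k^2L^2)$.

As $q\le n$, we obtain $\|ZKZ^\top\|_F^2\lesssim q^2(\|W\|+nk^2L^2)$. Substituting in (6) completes the proof. ∎

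**Lemma 9 (Cycle matrix of clean data).** *Let $Y_1,\dots,Y_q$, with $q\le n$, be independent copies of $Y=uu^\top-vv^\top$, where $u,v$ are independent with law $N(0,\Gamma)$. With high probability, their cycle matrix satisfies $\|W\|\le CL^3(n^2+nk^2)$.*

*Proof.* We iterate a matrix Rosenthal inequality, in the manner of Bandeira et al. (2025). Take $p=25L$. Consider at most $n$ independent copies $M_i$ of a random matrix $M$ with at most $n^4$ columns. Theorem A.1 of Chen et al. (2012), applied to the matrices $M_i^\top M_i$, gives
$$\Big\|\,\big\|\textstyle\sum_iM_i^\top M_i\big\|^{1/2}\Big\|_{L_p}\le\sqrt n\,\|\mathbb EM^\top M\|^{1/2}+C\sqrt p\,\big\|\,\|M\|\,\big\|_{L_p}.\tag{7}$$
Here we have used $n^{1/p}\le e$ to remove a maximum over $i$.

*Decoupling.* Give each index one of four colours, independently and uniformly. Let $W'$ retain the entries of $W$ for which $i,j,h,l$ have colours $1,2,3,4$ respectively. Then $W$ is $256$ times the average of $W'$ over colourings. So it suffices to bound the $L_p$ norm of $\|W'\|$ for a fixed colouring.

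*Iteration.* Let $\mathbb M$ be the space of $k\times k$ matrices with the Frobenius norm. Given linear maps $R_a:\mathcal H_a\to\mathbb M$ on Euclidean spaces, let $\Phi(R_1,R_2,R_3,R_4)$ be the norm of the bilinear form on $(\mathcal H_1\otimes\mathcal H_3)\times(\mathcal H_2\otimes\mathcal H_4)$ defined by
$$(x_1\otimes x_3,\ x_2\otimes x_4)\mapsto\operatorname{tr}\big((R_1x_1)(R_2x_2)(R_3x_3)(R_4x_4)\big).$$
When every $R_a$ is the identity, this form is $\sum x_{abcd}\,y_{bcda}$, which has norm one. Hence in general
$$\Phi(R_1,R_2,R_3,R_4)\le\prod_a\|R_a\|.\tag{8}$$
We have $\|W'\|=\Phi(R_1,\dots,R_4)$, where $R_ax=\sum_ix_iY_i$ and the sum is over indices of colour $a$. We also regard a single matrix $Y$ as a map $\mathbb R\to\mathbb M$, of norm $\|Y\|_F$.

Condition on the last three arguments of $\Phi$. The matrix of the form is then a stack of independent blocks $M(Y_i)$, with $M$ linear. For every $V\in\mathbb M$,
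$$\mathbb E\langle Y,V\rangle^2\le4\|\Gamma\|^2\|V\|_F^2\le16\|V\|_F^2.$$
Therefore $\mathbb EM(Y)^\top M(Y)\preceq16\sum_EM(E)^\top M(E)$, where $E$ runs over the standard basis of $\mathbb M$. By (7),
$$\|\Phi(R_1,\cdot,\cdot,\cdot)\|_{L_p}\lesssim\sqrt n\,\Phi(\mathrm{Id},\cdot,\cdot,\cdot)+\sqrt p\,\|\Phi(Y,\cdot,\cdot,\cdot)\|_{L_p}.$$
The same argument applies in each position, after transposing for positions 2 and 4. Using it four times gives
$$\big\|\,\|W'\|\,\big\|_{L_p}\lesssim\sum_{\mathcal I\subseteq[4]}n^{|\mathcal I|/2}\,p^{(4-|\mathcal I|)/2}\,\|\Phi_{\mathcal I}\|_{L_p}.\tag{9}$$
Here $\Phi_{\mathcal I}$ has the identity in the positions in $\mathcal I$, and independent copies of $Y$ elsewhere.

*Bounding the terms.* As $p\lesssim k$, the $L_p$ norm of $\|Y\|_F$ is $O(k)$. For an independent copy $Y'$, the quantity $\|YY'\|_F$ is at most a sum of four terms of the form $\|u\|\|u'\||\langle u,u'\rangle|$. So its $L_p$ norm is $O(k^{3/2}\sqrt p)$.

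When $|\mathcal I|\ge2$ we use (8). When $|\mathcal I|=1$ we use $\Phi_{\mathcal I}=\|YY'Y''\|_F\le\|YY'\|_F\|Y''\|_F$. When $\mathcal I$ is empty we use $\Phi_{\mathcal I}\le\|YY'\|_F\|Y''Y'''\|_F$. Thus (9) is at most a constant multiple of
$$p^3\big(n^2+n^{3/2}k+nk^2+n^{1/2}k^{5/2}+k^3\big)\lesssim p^3(n^2+nk^2),$$
since $k\le n$. Markov's inequality finishes the proof. ∎

To enforce this bound on corrupted data, we use an eigenvector deletion rule of the kind introduced for random graphs by Acharya et al. (2022).

**Lemma 10 (Pruning).** *Let $W$ be a symmetric matrix indexed by the elements, or by ordered pairs of elements, of a set of size at most $n$. Suppose that at most $b$ elements are bad, and that the principal submatrix on the indices involving no bad element has norm at most $\lambda$. Given $W$ and $\lambda$, one can delete elements in polynomial time so that the remaining principal submatrix has norm at most $2\lambda$. With high probability, only $O(b+L)$ elements are deleted.*

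*Proof.* While the current matrix has norm $\theta>2\lambda$, take a unit eigenvector $x$ with eigenvalue $\pm\theta$. Sample an index with probabilities given by the squared entries of $x$, and delete its elements.

Write $x=x_g+x_b$, where $x_b$ is supported on the indices involving a bad element. The eigenvalue equation on the other indices gives $\theta\|x_g\|\le\lambda\|x_g\|+\theta\|x_b\|$. Hence $\|x_b\|\ge\|x_g\|/2$, and so $\|x_b\|^2\ge1/5$. Each round therefore deletes a bad element with conditional probability at least $1/5$. This can happen at most $b$ times, so the claim follows from a binomial tail bound. ∎

*Proof of Proposition 7.* The algorithm has three steps.

1. While some point or pair of points violates (3), delete that point or pair. Then apply Lemma 10 to the Gram matrix of the remaining points, with $\lambda=Cn$.
2. Draw $\lceil40L\rceil$ independent uniform perfect matchings of $[N]$. For each matching separately, take the couples $\{i,i'\}$ whose members both survived step 1, and form the matrices $z_i'z_i'^\top-z_{i'}'z_{i'}'^\top$. Apply Lemma 10 to their cycle matrix, with couples as elements and $\lambda=CL^3(n^2+nk^2)$.
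3. Let $T$ be the set of points which belong to a surviving couple in every matching. Return $\hat\Gamma:=N^{-1}\sum_{i\in T}z_i'z_i'^\top$.

We work on the event that (3)–(5) hold, and that the conclusion of Lemma 9 holds for the uncorrupted sample under every matching.

Each deletion in the first part of step 1 removes a point of $B$. The hypothesis of Lemma 10 holds in step 1 by (5). It holds in step 2 because at most $b$ couples meet $B$, and the other couples index a principal submatrix of the clean cycle matrix. Each point deleted in step 1 removes at most one further point per matching. Hence, with high probability,
$$N-|T|\lesssim L(b+L)\lesssim L^2b.$$

In each matching, a given point of $B$ has a partner outside $B$ with probability at least $1/2$. So with high probability every point of $B$ has such a partner in some matching. Partition $T\cap B$ into $O(L)$ classes, according to the first matching in which this occurs.

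Fix a class. Let $u_1,\dots,u_q$ be its points, where $q\le b$, and let $v_1,\dots,v_q$ be their uncorrupted partners. These couples survived steps 1 and 2, so Lemma 8 applies with $\|W\|\lesssim L^3(n^2+nk^2)$. Using (4) for the partners,
$$\Big\|\sum_iu_iu_i^\top\Big\|\lesssim k+bL+\sqrt{kn}+\sqrt b\,L^{3/4}(n^2+nk^2)^{1/4}.\tag{10}$$
Finally,
$$N\hat\Gamma-\sum_{i\le N}z_iz_i^\top=\sum_{i\in T\cap B}z_i'z_i'^\top-\sum_{i\notin T\setminus B}z_iz_i^\top.$$
The first sum on the right has norm at most $O(L)$ times the bound in (10). By (4), the second has norm $O(k+L^3b)$. Divide by $N$, and use (5) together with $\varepsilon\le\sqrt\varepsilon$. ∎

### 6.2 Large samples

When $n>k^2$ we need errors below $\sqrt\varepsilon$. We use repeated whitening, as in Cheng et al. (2019). We compare each iterate with the empirical covariance of the clean sample rather than with $\Gamma$, so that the sampling error is paid only in operator norm. The following lemma, proved in Appendix B, also serves for the mean.

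**Lemma 11 (Approximate whitening).** *Let $j\in\{1,2\}$ and $k^j\le n$. Take $n$ or $n/2$ independent vectors $g_i\sim N(0,I_k)$. Put $U_i=g_i$ if $j=1$. Put $U_i=(g_ig_i^\top-I)/\sqrt2$, in the Euclidean space of symmetric matrices, if $j=2$. Let $\bar U$ be their average and*
$$\eta_j:=C\varepsilon\log^j(1/\varepsilon)+L^C\sqrt{k^j/n}.$$
*With high probability, the following holds simultaneously for all $a\le3$, all vectors $w$, and all linear maps $\Lambda$ with $\|\Lambda\Lambda^\top-I\|\le a$. Given $a$ and the points $\Lambda U_i+w$, of which at most $\varepsilon n$ have been replaced, a polynomial-time algorithm finds $\Lambda\bar U+w$ to within distance $O\big(\sqrt{\varepsilon(\eta_j+a)}\big)$.*

By *clipping* a symmetric matrix we mean moving each eigenvalue to the nearest point of $[1,2]$. By Weyl's inequality, this at most doubles its distance from $\Gamma$ in operator norm.

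**Proposition 12.** *If $n>k^2$, a polynomial-time algorithm returns $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\alpha(k)$ with high probability.*

*Proof.* Write $z_i=\Gamma^{1/2}g_i$, and work on the event of (5) and of Lemma 11 with $j=2$. Suppose that we hold $S$ with $I\preceq S\preceq2I$ and a bound $\|S-\Gamma\|\le a\le1$. Initially $S=I$ and $a=1$.

Put $M=S^{-1/2}\Gamma^{1/2}$ and $\Lambda(V)=MVM^\top$. Then $\|MM^\top-I\|\le a$, so $\|\Lambda\Lambda^\top-I\|\le3a$. Moreover,
$$S^{-1/2}z_iz_i^\top S^{-1/2}/\sqrt2=\Lambda U_i+MM^\top/\sqrt2.$$
Apply Lemma 11 to the corrupted versions of these matrices, undo the whitening and scaling, and clip. By (5), the result $S'$ satisfies
$$\|S'-\Gamma\|\le C\sqrt{\varepsilon(\eta_2+a)}+C\sqrt{k/n}\le\frac a2+C'\Big(\sqrt{\varepsilon\eta_2}+\sqrt{k/n}\Big),$$
where we used $\eta_2\ge\varepsilon$. We take the smaller of this bound and $1$ as the next value of $a$.

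Lemma 11 is uniform in $\Lambda$, so the step may be repeated on the same data. After $\lceil2L\rceil$ steps the error is $O(\sqrt{\varepsilon\eta_2}+\sqrt{k/n})$, which is at most $\alpha(k)$. ∎

### 6.3 Completing the proof of Proposition 3

Use Proposition 7 if $n\le k^2$ and Proposition 12 otherwise, and clip the result. A clipped matrix is within distance $1$ of $\Gamma$. So in both cases, with high probability,
$$\|\hat\Gamma-\Gamma\|\le a:=\min\{1,\alpha(k)\}.$$

Now return to the original points $z_i=\nu+\Gamma^{1/2}g_i$. Apply Lemma 11 with $j=1$ to the points $\hat\Gamma^{-1/2}z_i$, for which $\Lambda=\hat\Gamma^{-1/2}\Gamma^{1/2}$, and multiply the result by $\hat\Gamma^{1/2}$. The clean sample mean is within $O(\sqrt{k/n})$ of $\nu$ with high probability. Hence the error is at most a constant multiple of
$$\sqrt{\varepsilon(\eta_1+a)}+\sqrt{k/n}.$$
This is at most $\beta(k)$, because $\big(\varepsilon L^C\sqrt{k/n}\big)^{1/2}\le\varepsilon+L^C\sqrt{k/n}$.

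Lastly, project the estimate onto the box bounded by the coordinatewise lower and upper quartiles of the observed sample. As $\varepsilon<1/4$, this box always lies within the coordinatewise range of the clean sample. By Hoeffding's inequality it contains $\nu$ with high probability, and then the projection does not increase the error. ∎

## 7 Proof of the low-degree lower bound

We hide a one-dimensional distribution, which matches three Gaussian moments, along a random direction. This method is due to Diakonikolas et al. (2017), and Diakonikolas et al. (2025) give related low-degree bounds for robust estimation. The construction below treats both parameters at once.

*Proof of Theorem 5.* Let $\xi$ take the values $0,1,-2$ with probabilities $1-\varepsilon$, $\varepsilon\theta$ and $\varepsilon(1-\theta)$. Its third central moment is negative at $\theta=8/9$ and positive at $\theta=1$. Choose $\theta$ between these values so that it vanishes. Then
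$$\mathbb E\xi\ge2\varepsilon/3,\qquad\varepsilon/2\le\operatorname{Var}\xi\le2\varepsilon,\qquad|\xi-\mathbb E\xi|\le3.$$
Put
$$R^2:=\frac{\Delta(r)}{18\varepsilon D^2},\qquad Z:=R(\xi-\mathbb E\xi),\qquad\rho:=\operatorname{Var}Z.$$
Then $\varepsilon R^2/2\le\rho\le2\varepsilon R^2<1$.

Under $Q_v$, let the component along $v$ be $Z+\sqrt{1-\rho}\,g$, with $g$ an independent standard Gaussian. Let the orthogonal component be an independent standard Gaussian vector. Conditionally on $\xi=0$, this distribution is Gaussian with
$$\mu_v=-R(\mathbb E\xi)v,\qquad\Sigma_v=I-\rho vv^\top.$$
This gives the stated separations.

Let $h_j$ be the orthonormal Hermite polynomials, and put $a_j:=\mathbb Eh_j(Z+\sqrt{1-\rho}\,g)$. The first three moments agree with those of $N(0,1)$, so $a_1=a_2=a_3=0$. The generating function is
$$G(s):=\sum_{j\ge0}\frac{a_js^j}{\sqrt{j!}}=e^{-\rho s^2/2}\,\mathbb Ee^{sZ}.$$
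On the complex circle $|s|=1/(3R)$ we have $|sZ|\le1$. Each of the two factors is then within $\rho|s|^2\le2\varepsilon/9$ of $1$, so $|G(s)-1|\le\varepsilon$. Cauchy's estimate gives
$$a_j^2\le\varepsilon^2(9R^2D)^j\qquad(1\le j\le D).$$

Let $\ell$ be the projection of $dQ/dP$ onto the polynomials of degree at most $D$ in $L_2(P)$. The standard Hermite formula (Mao and Wein, 2021, Lemma 6.4) reads
$$\|\ell\|^2=\sum_{j_1+\dots+j_n\le D}\mathbb E\langle v,v'\rangle^{j_1+\dots+j_n}\prod_ia_{j_i}^2,$$
where $v,v'$ are independent and uniform on the sphere. For $t\le D$ we have $0\le\mathbb E\langle v,v'\rangle^t\le(D/r)^{t/2}$. Therefore
$$\|\ell\|^2\le\Big(1+\varepsilon^2\sum_{j\ge4}\omega^j\Big)^n,\qquad\omega:=\frac{9R^2D^{3/2}}{\sqrt r}\le\frac1{2\sqrt{D\varepsilon\sqrt n}}\le\frac12.$$
It follows that $\|\ell\|^2\le\exp(2n\varepsilon^2\omega^4)\le\exp(1/(8D^2))\le1+D^{-2}$. For $f$ of degree at most $D$, Cauchy–Schwarz now gives
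$$|\mathbb E_Qf-\mathbb E_Pf|=|\langle\ell-1,\,f-\mathbb E_Pf\rangle|\le D^{-1}\sqrt{\operatorname{Var}_Pf}.\qquad∎$$

## 8 Conclusions

We have used compressive ensembles to reduce robust estimation in any dimension to a well-conditioned problem whose dimension is about the effective rank. Together with a new spectral filter, this gives dimension-free polynomial-time rates for the Gaussian mean and covariance. Up to logarithms, these rates are minimax optimal outside the window $n^{-1/2}<\varepsilon<rn^{-1/2}$, and inside it they match a low-degree lower bound.

Some questions remain. Can the logarithmic factors be removed? Can the lower bound be based on a reduction from a standard hard problem? Our running time is a polynomial of high degree, and it would be of interest to know how far the ensemble size and the cost of the filter can be reduced.

## Appendix A Proof of Lemma 4

Form the $N=n/2$ normalised differences $x_i$ of consecutive observations. They are a $2\varepsilon$-corrupted sample from $N(0,\Sigma)$.

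For $x\sim N(0,\Sigma)$, Markov's inequality gives $\mathbb P(\|x\|^2>10\operatorname{tr}\Sigma)\le1/10$. Also, for small enough $c$,
$$\mathbb P(\|x\|^2<c\operatorname{tr}\Sigma)\le e\,\mathbb E\exp\Big(-\frac{\|x\|^2}{c\operatorname{tr}\Sigma}\Big)\le e\,(1+2/c)^{-1/2}\le\frac1{10}.$$
By Hoeffding's inequality, the median of the $\|x_i\|^2$ lies between $c\operatorname{tr}\Sigma$ and $10\operatorname{tr}\Sigma$ with high probability. Round it to a power of two to obtain $\hat t$.

Next consider the semidefinite programme
$$\min\Big\{\Big\|\frac1N\sum_iw_ix_ix_i^\top\Big\|:\ w\in[0,1]^N,\ \sum_iw_i\ge0.9N\Big\}.$$
The indicator of the uncorrupted points is feasible. So by (1) and $r\le n$, the value is $O(\|\Sigma\|)$ with high probability.

Let $u$ be a leading unit eigenvector of $\Sigma$. With high probability, at least $N/2$ uncorrupted points have $\langle x_i,u\rangle^2\ge\|\Sigma\|/4$. Every feasible $w$ gives these points total weight at least $0.4N$, so the value is at least $\|\Sigma\|/10$. Solve the programme to within a factor of two, and round to obtain $\hat s$. ∎

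## Appendix B Proof of Lemma 11

We recall a standard result. For $\gamma\ge\varepsilon$, a finite set is *$(\varepsilon,\gamma)$-stable about $y$* if every subset containing at least a fraction $1-\varepsilon$ of its points has two properties. Its mean is within $\gamma$ of $y$, and its second moment matrix about $y$ is within $\gamma^2/\varepsilon$ of $I$ in operator norm. For a sufficiently large absolute constant $C_0$, the weighted filter finds $y$ to within $O(\gamma)$, in polynomial time, from any $\varepsilon$-corrupted copy of a $(C_0\varepsilon,\gamma)$-stable set (Diakonikolas et al., 2020, Theorem 1.3; Diakonikolas and Kane, 2023, Chapter 2).

We treat $n$ points, since halving their number changes only constants. Write $\eta=\eta_j$. The $U_i$ are centred and isotropic, in dimension at most $k^j$. We claim that, with high probability, $\|\bar U\|^2\le\eta$ and
$$\Big\|\frac1n\sum_{i\in R}U_iU_i^\top-I\Big\|\le\eta\qquad\text{whenever }|R|\ge(1-C_0\varepsilon)n.\tag{11}$$
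The bound on $\bar U$ follows from $\mathbb E\|\bar U\|^2\le k^j/n$ and Gaussian hypercontractivity.

For the upper bound in (11) it suffices to take $R=[n]$. With high probability $\|U_i\|^2\le Ck^j$ for all $i$. The matrix Chernoff inequality (Tropp, 2012), applied to the vectors truncated at this level, bounds the largest eigenvalue by $1+C\sqrt{k^jL/n}+Ck^jL/n$.

For the lower bound let $f(x)=\min\{x^2,\tau\}$, with $\tau=C\log^j(1/\varepsilon)\lesssim L^2$. The marginals of $U_i$ are sub-Gaussian if $j=1$ and sub-exponential if $j=2$. Hence $\mathbb Ef(\langle U_i,V\rangle)\ge1-\varepsilon$ for every unit $V$. The function $f$ is $2\sqrt\tau$-Lipschitz and takes values in $[0,\tau]$. By symmetrisation, contraction and the bounded differences inequality, with high probability
$$\sup_{\|V\|=1}\Big|\frac1n\sum_if(\langle U_i,V\rangle)-\mathbb Ef(\langle U_1,V\rangle)\Big|\lesssim\sqrt{\tau k^j/n}+\tau\sqrt{L/n}.$$
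Dropping the indices outside $R$ lowers the average by at most $C_0\varepsilon\tau$. Since $x^2\ge f(x)$, this proves (11).

Applying (11) to $R$ and to $[n]$ gives $\|n^{-1}\sum_{i\notin R}U_iU_i^\top\|\le2\eta$. By Cauchy–Schwarz, $\|n^{-1}\sum_{i\notin R}U_i\|\lesssim\sqrt{\varepsilon\eta}$. Together with $\|\bar U\|^2\le\eta$, this shows that the mean over $R$ is within $O(\sqrt{\varepsilon\eta})$ of $\bar U$. As $\eta\ge\varepsilon$, it also shows that the second moment over $R$ about $\bar U$ is within $O(\eta)$ of $I$.

Finally, $\|\Lambda\|\le2$ and $\|\Lambda\Lambda^\top-I\|\le a$. So the points $\Lambda U_i+w$ are $\big(C_0\varepsilon,\,C\sqrt{\varepsilon(\eta+a)}\big)$-stable about $\Lambda\bar U+w$. The event we have used does not depend on $\Lambda$, $w$ or $a$, and the lemma follows. ∎
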